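# THE COST OF OVERFITTING IN ADAPTIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

We ask how much the one-step spline estimate of Jin (1992) can lose when it is given too many knots. We treat the symmetric location model and the linear model with bounded covariates, and assume only that the error density has finite Fisher information $I$. The knots may be any function of the absolute residuals in the first model, and any shift equivariant function of the residuals in the second. They may be as numerous as the observations, provided that the fit is unique and no interval between knots keeps a fixed share of the sample. We show that the estimate is always $\sqrt n$-consistent. Up to a noise term, it is a weighted mean of the efficient estimate and the discretized initial estimate, with weight $I/\hat I$ on the former, where $\hat I$ is the estimated information. If the initial estimate is regular and asymptotically linear, the asymptotic efficiency is at least the smaller of $2/3$ and the initial efficiency, and the estimate is adaptive exactly when $\hat I$ is consistent. We find the exact worst case and show that knots at sample quantiles attain it for every density.

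*Key words and phrases.* Adaptation, B-splines, one-step estimate, score matching, Fisher information, undersmoothing.

## 1. Introduction.

An adaptive estimate is usually built by estimating the score function $\phi=f'/f$ of the error density and taking one Newton step from an initial estimate. The theory says how to smooth so that this step is efficient. It says much less about what happens when the smoothing goes wrong. In this paper we answer that question for undersmoothed linear splines in two models.

MODEL I (Symmetric location). $Y_i=\theta+e_i$, where the $e_i$ are iid with an unknown density $f$ symmetric about zero.

MODEL II (Linear regression). $Y_i=\alpha+X_i^t\theta+e_i$, where the $X_i\in R^p$ are iid and bounded, and the $e_i$ are iid with an unknown density $f$ and independent of the $X_i$. The slope $\theta$ is to be estimated.

Following Stein (1956), Stone (1975) and Bickel (1982) constructed adaptive estimates under finite Fisher information, using deterministic smoothing sequences. Newey (1988) used a slowly growing number of moment conditions. Hsieh and Manski (1987) found by simulation that the smoothing parameter matters greatly, and Mammen and Park (1997) and Linton and Xiao (2001) studied its second-order effect. More recently, Laha (2021) and Feng, Kao, Xu and Samworth (2024) used shape constraints, and Gupta, Lee and Price (2023) gave finite-sample bounds for a smoothed and clipped score. All of these theorems control the smoothing, so that the score, or a regularized version of it, is estimated accurately.

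Faraway (1992) and Jin (1992) let the data choose the knots of a spline. Jin fitted linear splines directly to $\phi$ by the criterion of Cox (1985), now called score matching [Hyvärinen (2005)]. Under twelve conditions he proved adaptiveness for numbers of knots between a small power of $n$ and $n^{1/6-\varepsilon}$, and he designed a selection rule that stays in this range.

Jin's estimate has a special feature. Its Newton step is divided by $\hat I$, the maximum of the same empirical criterion that produces $\hat\phi$. Whatever noise is fitted into $\hat\phi$ therefore also shortens the step. We ask whether this protects the estimate, and by how much.

The protection turns out to be complete enough that no upper bound on the number of knots is needed. Under the conditions of Section 4, the covariance of the limit law depends on the knots only through $\lambda_n=I/\hat I$ (Theorem 1). An initial estimate of efficiency at most $2/3$ is never made worse, and a better one is never pushed below $2/3$ (Theorem 2). There is no loss at all if every interval between knots holds many more than $n^{2/3}$ and many fewer than $n$ residuals (Theorem 3). For equally spaced quantiles we compute $\lambda_n$ over the whole range up to $n$ knots, which shows that these results are sharp for every $f$ (Theorem 4).

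The closest results that we know for inconsistent first steps are the small bandwidth asymptotics of Cattaneo, Crump and Jansson (2014) and Cattaneo and Jansson (2018), and the many moment asymptotics of Newey and Windmeijer (2009). They too find extra terms in the limit law, for prescribed bandwidths or moment conditions. We know of no earlier efficiency bound that holds for arbitrary data-driven overfitting.

The main theorems are stated in Section 5 and proved in Sections 6–8.

## 2. Basic setup.

Let $\tilde\theta_n$ be an initial estimate, and put $p=1$ in Model I. We discretize $\tilde\theta_n$ as in Le Cam (1969), but with a random origin. Fix $\tau>0$ and let $u$ be uniform on $[0,1]^p$ and independent of the data. Let $\bar\theta_n$ be the point of $\tau n^{-1/2}(u+\mathbb Z^p)$ nearest to $\tilde\theta_n$. Write
$$\tilde H_n=\sqrt n(\tilde\theta_n-\theta),\qquad H_n=\sqrt n(\bar\theta_n-\theta).$$
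Then $H_n-\tilde H_n$ is uniform on $[-\tau/2,\tau/2]^p$ and independent of the data.

The residuals are $Y_i-\bar\theta_n$ in Model I and $Y_i-X_i^t\bar\theta_n$ in Model II. In Model II our estimate is unchanged when a constant is added to all residuals. So no intercept is estimated, and in the proofs we take $\alpha=0$ and $EX=0$.

The following notation covers both models.

| | $U_i$ | $M_i$ | $Z_i$ | $\mathscr S$ | $g$ |
|---|---|---|---|---|---|
| Model I | $\lvert e_i\rvert$ | $\operatorname{sign}e_i$ | $1$ | $(0,\infty)$ | $2f$ |
| Model II | $e_i$ | $X_i-EX$ | $X_i-EX$ | $R$ | $f$ |

In Model I, functions on $\mathscr S$ are extended to be odd. Thus $Z_i\chi(e_i)=M_i\chi(U_i)$ in both models. The $M_i$ are iid, bounded, centered and independent of the $U_i$, with covariance $\Sigma=EZ_1Z_1^t$.

The $U_i$ have density $g$ on $\mathscr S$, law $G$ and empirical law $G_n$. We write $G\chi=\int\chi\,dG$ and $\|\chi\|_n^2=G_n\chi^2$. Put
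$$I=G\phi^2,\qquad V=(I\Sigma)^{-1},\qquad L_n(\chi)=n^{-1/2}\sum_{i=1}^nM_i\chi(U_i),\qquad \Delta_n=-VL_n(\phi).$$
An estimate $\hat\theta_n$ is *adaptive* at $f$ if $\sqrt n(\hat\theta_n-\theta)\to_LN(0,V)$, the limit law of $\Delta_n$.

Since $\int|f'|\le\sqrt I$, we have $\sup g\le\sqrt I$. Partial integration gives $G\psi'=-G(\phi\psi)$ for every bounded Lipschitz $\psi$, where in Model I we require $\psi(0)=0$.

## 3. The spline estimate.

A *knot rule* is any measurable map from $(U_1,\dots,U_n)$ to a finite set $\xi_1<\dots<\xi_{k-1}$ in $\mathscr S$. Both the number and the positions of the knots may depend on the data. The knots cut $\mathscr S$ into *cells* $C_1,\dots,C_k$.

Let $\mathscr L$ be the space of continuous functions that are linear on each cell and constant on the unbounded cells, and that vanish at $0$ in Model I. This is Jin's space, with the constants added in Model II. The slope of $\psi\in\mathscr L$ on $C_j$ is denoted by $s_j$. At a knot, $\psi'$ is the mean of the two slopes.

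Let $G_n^j$ be the restriction of $G_n$ to $C_j$, where an observation at a knot is shared equally between its two cells. Put
$$\hat q_j=G_n^j1,\qquad q_j=G(C_j),\qquad d_j=\hat q_j-q_j.$$
Then $G_n\psi'-G\psi'=\sum_js_jd_j$.

The score estimate $\hat\phi$ minimizes $G_n(\psi^2+2\psi')$ over $\mathscr L$. Equivalently,
$$G_n(\hat\phi\psi)=-G_n\psi'\qquad\text{for all }\psi\in\mathscr L.\tag{1}$$
The estimated information is
$$\hat I=\|\hat\phi\|_n^2=\max_{\psi\in\mathscr L}\,(G_n\psi')^2/\|\psi\|_n^2.\tag{2}$$
This is Jin's $D_k^tA_k^{-1}D_k$, an empirical form of Huber's (1964) variational formula for $I$. The one-step estimate is
$$\hat\theta_n=\bar\theta_n-\hat\Sigma^{-1}L_n(\hat\phi)/(\sqrt n\,\hat I),\tag{3}$$
where the knots, $\hat\phi$, $\hat I$ and $L_n$ are computed with the residuals in place of the errors.

Here $\hat\Sigma=1$ in Model I, and $\hat\Sigma$ is the sample covariance of the $X_i$ in Model II. In Model II, (1) gives $G_n\hat\phi=0$, so the centering of $X_i$ in (3) is immaterial. If (3) is undefined, put $\hat\theta_n=\bar\theta_n$. There is no sample splitting and no truncation of $\hat\phi$.

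## 4. Assumptions.

We use the following conditions.

(A-1) $f$ is absolutely continuous and $I<\infty$.

(A-2) In Model II, $\Sigma$ is positive definite, and adding a constant to all the $U_i$ adds the same constant to the knots.

(A-3) With probability tending to one, $\|\cdot\|_n$ is a norm on $\mathscr L$. Also $\max_j\hat q_j\to_P0$.

(A-4) $\tilde H_n=O_P(1)$.

(A-5) $\tilde H_n=\Sigma^{-1}L_n(\chi_0)+o_P(1)$, where $G\chi_0^2<\infty$ and $G(\chi_0\phi)=-1$.

REMARKS. (i) Conditions on a knot rule refer to its behavior on the true errors. Lemma 2 carries them over to the residuals.

(ii) The first part of (A-3) says that $\hat\phi$ is unique. It holds, for instance, whenever the knots are among the $U_i$. The second part excludes underfitting. Nothing limits overfitting.

(iii) Condition (A-5) is the usual expansion of a regular $M$- or $R$-estimate. It holds for the median if $f(0)>0$, and for least squares if the errors have finite variance.

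## 5. Main theorems.

Put $\lambda_n=I/\hat I$.

THEOREM 1. (i) *Under (A-1)–(A-4), $\lambda_n\le1+o_P(1)$ and*
$$\sqrt n(\hat\theta_n-\theta)=\lambda_n\Delta_n+(1-\lambda_n)H_n+N_n,\tag{4}$$
*where $N_n=|\lambda_n(1-\lambda_n)|^{1/2}O_P(1)+o_P(1)$. In particular, $\hat\theta_n$ is $\sqrt n$-consistent. It is adaptive if $\hat I\to_PI$, and it equals $\bar\theta_n+o_P(n^{-1/2})$ if $\hat I\to_P\infty$.*

(ii) *Suppose that (A-5) also holds. Every subsequence has a further subsequence along which $(\Delta_n,H_n-\Delta_n,\lambda_n,N_n)\to_L(\Delta,W,\lambda,N)$, and hence*
$$\sqrt n(\hat\theta_n-\theta)\to_L\Delta+(1-\lambda)W+N.$$
*Here $\Delta$, $W$ and $(\lambda,N)$ are independent, $\Delta\sim N(0,V)$, $EW=0$, $0\le\lambda\le1$, and*
$$E(N\mid\lambda)=0,\qquad E(NN^t\mid\lambda)=\lambda(1-\lambda)V.$$

Fix $a\ne0$ in $R^p$. Define the *efficiency* of a limit law of an estimate of $a^t\theta$ as $a^tVa$ divided by the variance of that law. Let $\eta_0$ be the efficiency of $a^t\bar\theta_n$. It tends to the efficiency of $a^t\tilde\theta_n$ as $\tau\to0$.

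THEOREM 2 (Efficiency bound). *Under (A-1)–(A-5), the limit law in Theorem 1(ii) has efficiency $\eta$ given by*
$$\frac1\eta=1+E\Big[(1-\lambda)^2\Big(\frac1{\eta_0}-1\Big)+\lambda(1-\lambda)\Big].\tag{5}$$
*Consequently every limit law of $\sqrt n\,a^t(\hat\theta_n-\theta)$ satisfies*
$$\eta\ge\begin{cases}\eta_0,&\eta_0\le2/3,\\[1mm]\dfrac{8\eta_0-4}{9\eta_0-4},&\eta_0\ge2/3.\end{cases}\tag{6}$$
*Moreover, $\hat\theta_n$ is adaptive if and only if $\hat I\to_PI$.*

The second bound in (6) increases from $2/3$ to $4/5$. The next theorem says when nothing is lost.

THEOREM 3. *Assume (A-1), (A-2) and (A-4). If $\max_j\hat q_j\to_P0$ and $n^{1/3}\min_j\hat q_j\to_P\infty$, then $\hat I\to_PI$ and $\sqrt n(\hat\theta_n-\theta)=\Delta_n+o_P(1)$.*

Finally, consider equally spaced quantiles,
$$\xi_j=U_{(\lfloor jn/\hat k\rfloor)},\qquad j=1,\dots,\hat k-1,\tag{7}$$
where $\hat k\le n$ is any function of the $U_i$. These knots satisfy (A-3) if $\hat k\to_P\infty$. Put
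$$\kappa=6(\sqrt3-1)\int_{\mathscr S}g^3,$$
which is finite because $g$ is bounded.

THEOREM 4 (Sharpness). *Assume (A-1), (A-2) and (A-4). For the knots (7) with $\hat k\to_P\infty$,*
$$\lambda_n=\frac{I}{I+\kappa\hat k^3/n}+o_P(1).\tag{8}$$
*If (A-5) also holds, then $N$ is conditionally normal given $\lambda$, and $\hat\theta_n$ is adaptive if and only if $\hat k^3/n\to_P0$. For every such $f$, initial estimate and $a$, some deterministic choice of $\hat k$ gives equality in (6).*

REMARK 1. The median has efficiency $2/\pi$ at the normal density, and least squares has efficiency $1/2$ at the $t$ density with three degrees of freedom. In these two cases no knot rule satisfying (A-2) and (A-3) can make the initial estimate asymptotically worse.

REMARK 2. The protection comes from the error in $\hat I$. Suppose that $\lambda_n$ tends to a constant $\lambda\in(0,1)$, and that we replace $\hat I$ in (3) by the true $I$. By (4), the limit becomes $\Delta+N/\lambda$. Its covariance $V/\lambda$ can be arbitrarily large. On the other hand, standard errors based on $\hat I$ are not protected, since $(\hat I\hat\Sigma)^{-1}\to_P\lambda V$.

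REMARK 3. Theorem 3 does not depend on how the knots were found. It covers forward placement, cross-validation and Jin's stationary correction alike, once the cell counts are constrained as stated. The lower constraint is a minimum span condition of the kind used by Friedman and Silverman (1989). For the knots (7), the admissible range $\hat k\to_P\infty$, $\hat k=o_P(n^{1/3})$ needs no smoothness, positivity or tail condition beyond (A-1).

REMARK 4. Theorems 1 and 2 use splines only in the approximation step of Lemma 1. They hold for any other data-driven linear space that admits the same approximation, is normed by $\|\cdot\|_n$, and in Model II contains the constants and commutes with shifts.

REMARK 5. The results concern limit laws at a fixed $f$ after one step. We make no claim about iterated estimates, or about knots that depend on the signs or the covariates.

## 6. The limit law of the estimate.

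Unless stated otherwise, quantities in Sections 6–8 are computed from the true errors. Let $\mathscr O=\{x\in\mathscr S:g(x)>0\}$, an open set. The first lemma shows that the noise in $\hat\phi$, however large, is nearly orthogonal to every fixed function.

LEMMA 1. *Under (A-1) and (A-3), for every $\chi\in L_2(G)$,*
$$G_n(\hat\phi\chi)=G(\phi\chi)+o_P(1+\hat I^{1/2}).\tag{9}$$
*Hence $\hat I\ge I-o_P(1)$ and $\|\hat\phi-\phi\|_n^2=\hat I-I+o_P(1+\hat I^{1/2})$.*

PROOF. First let $\chi$ be smooth with compact support in $\mathscr O$, and let $\chi_n\in\mathscr L$ interpolate it at the knots. By (A-3) and the Glivenko–Cantelli theorem, $\max q_j\to_P0$. Since $g$ is bounded below near the support of $\chi$, the largest length of a cell meeting that support tends to zero. On all other cells $\chi_n=\chi=0$. Thus
$$\sup|\chi_n-\chi|+\sup|\chi_n'-\chi'|\to_P0.$$
By (1),
$$G_n(\hat\phi\chi_n)=-G_n\chi_n'=-G\chi'+o_P(1)=G(\phi\chi)+o_P(1).$$
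Also $|G_n\hat\phi(\chi-\chi_n)|\le\hat I^{1/2}\|\chi-\chi_n\|_n$. This proves (9) for such $\chi$. These functions are dense in $L_2(G)$, so the general case follows from the Cauchy–Schwarz inequality and the law of large numbers.

Taking $\chi=\phi$ gives $I\le\hat I^{1/2}(I^{1/2}+o_P(1))+o_P(1)$, so $\hat I\ge I-o_P(1)$. The last assertion follows by expanding the square. □

Put $r_n=(\hat\phi-\phi)/\hat I$. Lemma 1 gives
$$\|r_n\|_n^2=\lambda_n(1-\lambda_n)/I+o_P(1),\qquad G_n(r_n\chi)\to_P0\quad\text{for }\chi\in L_2(G).\tag{10}$$

For $h\in R^p$, an argument $h$ will mark quantities computed from $e_i(h)=e_i-n^{-1/2}Z_i^th$. The quantities in (3) are those at $h=H_n$. Let $P_h$ be the law of the data at the parameter $\theta+h/\sqrt n$, and let $P=P_0$. Under $P_h$ the $e_i(h)$ are the true errors. Condition (A-1) implies local asymptotic normality [van der Vaart (1998), Chapter 7]. Thus $P_h$ and $P$ are mutually contiguous, and under $P_h$,
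$$\log(dP/dP_h)=h^tL_n(\phi;h)-\tfrac12I\,h^t\Sigma h+o_P(1).\tag{11}$$

LEMMA 2. (i) *Assume (A-4). If $S_n(h)$ is $o_P(1)$ under $P_h$ for each fixed $h$, then $S_n(H_n)=o_P(1)$ under $P$. The same holds for $O_P(1)$.*

(ii) *For $\chi\in L_2(G)$ and fixed $h$, $L_n(\chi;h)=L_n(\chi;0)+G(\chi\phi)\Sigma h+o_P(1)$.*

PROOF. (i) Given the data, $H_n$ has a density bounded by $\tau^{-p}$. Hence
$$P\{|S_n(H_n)|>\varepsilon\}\le P\{|H_n|>K\}+\tau^{-p}\int_{|h|\le K}P\{|S_n(h)|>\varepsilon\}\,dh.$$
The integral tends to zero by contiguity and dominated convergence. For $O_P(1)$, apply this to $S_n/c_n$ for an arbitrary $c_n\to\infty$.

(ii) For smooth $\chi$ with compact support in $\mathscr S$, use Taylor's formula and $G\chi'=-G(\chi\phi)$. In general, $L_n(\chi;0)$ under $P$ and $L_n(\chi;h)$ under $P_h$ both have second moment $G\chi^2\operatorname{tr}\Sigma$. By contiguity, both are small under $P$ when $G\chi^2$ is small. So we may approximate $\chi$ in $L_2(G)$. □

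We now condition on $U=(U_1,\dots,U_n)$. The use of the independence of signs and magnitudes goes back at least to Hájek (1962). The difficulty here is that $L_n(r_n)$ need not satisfy Lindeberg's condition.

LEMMA 3. *Under (A-1)–(A-3), let $\chi_0\in L_2(G)$, and let $\Phi$ be the characteristic function of the normal limit of $(L_n(\phi),L_n(\chi_0))$. For all $b_0,b_1,b_2\in R^p$,*
$$E\big[e^{ib_0^tL_n(r_n)+ib_1^tL_n(\phi)+ib_2^tL_n(\chi_0)}\mid U\big]=E\big[e^{ib_0^tL_n(r_n)}\mid U\big]\Phi(b_1,b_2)+o_P(1).$$

PROOF. Let $J=\{i:|r_n(U_i)|>n^{1/4}\}$. By (10), $\#J=O_P(\sqrt n)$. For $\chi=\phi$ or $\chi_0$ and any $K$,
$$n^{-1}\sum_{i\in J}\chi^2(U_i)\le K^2\,\#J/n+G_n(\chi^21\{|\chi|>K\}),$$
so the left side tends to zero in probability. The indices in $J$ may therefore be dropped from $L_n(\phi)$ and $L_n(\chi_0)$. The part of $L_n(r_n)$ indexed by $J$ is then conditionally independent of everything else.

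The three sums over $J^c$ have bounded conditional variances and uniformly small coefficients. Their joint conditional characteristic function thus differs by $o_P(1)$ from the normal one with the same covariance. By (10) and the Cauchy–Schwarz inequality,
$$n^{-1}\sum_{i\notin J}r_n(U_i)\chi(U_i)=G_n(r_n\chi)-n^{-1}\sum_{i\in J}r_n(U_i)\chi(U_i)\to_P0.$$
So that characteristic function factors, up to $o_P(1)$, as required. □

PROOF OF THEOREM 1. (i) Put $N_n^*=-\Sigma^{-1}L_n(r_n)$. Given $U$, it has mean zero and covariance $\|r_n\|_n^2\Sigma^{-1}$. By (10), it is $|\lambda_n(1-\lambda_n)|^{1/2}O_P(1)+o_P(1)$.

Since $\hat\phi/\hat I=\lambda_n\phi/I+r_n$, for fixed $h$ we have, under $P_h$,
$$\begin{aligned}h-\hat\Sigma^{-1}L_n(\hat\phi;h)/\hat I(h)&=h-\lambda_n(h)VL_n(\phi;h)+N_n^*(h)+o_P(1)\\&=h+\lambda_n(h)(\Delta_n-h)+N_n^*(h)+o_P(1).\end{aligned}$$
The second line uses Lemma 2(ii). At $h=H_n$ the left side is $\sqrt n(\hat\theta_n-\theta)$. Lemma 2(i) now gives (4) with $N_n=N_n^*(H_n)+o_P(1)$, together with the bounds on $\lambda_n$ and $N_n$.

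(ii) The law of $(\lambda_n(h),N_n^*(h))$ under $P_h$ does not depend on $h$, and it is tight. Choose a subsequence along which it converges to the law of some $(\lambda,N)$. The event $\{\|r_n\|_n^2\le1/I\}$ depends only on $U$ and has probability tending to one. On it the conditional fourth moments of $N_n^*$ are bounded, because the $M_i$ are bounded. The first two conditional moments therefore pass to the limit. By (10), $E(N\mid\lambda)=0$ and $E(NN^t\mid\lambda)=\lambda(1-\lambda)V$.

By Lemma 3, under $P_h$ the pair $(\lambda_n(h),N_n^*(h))$ is asymptotically independent of $(L_n(\phi;h),L_n(\chi_0;h))$. By (11) and Le Cam's third lemma, passing to $P$ reweights the limit law by a function of the latter pair alone. This preserves both the independence and the law of $(\lambda,N)$. By Lemma 2(ii) and (A-5), for every $h$ we obtain, under $P$,
$$(\lambda_n(h),N_n^*(h),\Delta_n,\tilde H_n)\to_L(\lambda,N,\Delta,\tilde H).$$
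Here $(\Delta,\tilde H)$ is centered normal and independent of $(\lambda,N)$.

Let $w$ be the uniform density on $[-\tau/2,\tau/2]^p$. For bounded continuous $T$,
$$ET(\lambda_n(H_n),N_n^*(H_n),\Delta_n,H_n)=\int E\big[w(h-\tilde H_n)\,T(\lambda_n(h),N_n^*(h),\Delta_n,h)\big]\,dh.$$
The integrand converges for each $h$, since $\tilde H$ has a density. It is dominated by a multiple of $Ew(h-\tilde H_n)$, a probability density in $h$ that converges pointwise to a probability density. By Scheffé's lemma the integral converges.

Thus $H_n$ converges, jointly with the other variables, to $\tilde H+R_0$, where $R_0$ is independent of them and has density $w$. Since $G(\chi_0\phi)=-1$, we have $\operatorname{Cov}(\tilde H,\Delta)=V$. Hence $W=\tilde H-\Delta+R_0$ is centered and independent of $\Delta$. □

PROOF OF THEOREM 2. Put $\rho=1/\eta_0-1=\operatorname{Var}(a^tW)/a^tVa$. It is positive because of $R_0$. The terms $\Delta$, $(1-\lambda)W$ and $N$ are uncorrelated, which gives (5).

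With $\mu=1-\lambda\in[0,1]$, the bracket in (5) is $\mu-(1-\rho)\mu^2$. If $\rho\ge1/2$, its maximum is $\rho$, at $\mu=1$. If $\rho\le1/2$, its maximum is $1/\{4(1-\rho)\}$, at $\mu=1/\{2(1-\rho)\}$. This is (6).

Since $\rho>0$, we have $\eta=1$ only if $\lambda=1$ almost surely. So adaptiveness forces $\lambda_n\to_P1$. The converse is in Theorem 1(i). □

## 7. Asymptotics of $\hat I$ for arbitrary knots.

By Lemma 1 and Theorem 1, Theorem 3 only requires an upper bound on (2). The obstacle is that $G\psi^2$ may be much larger than $\|\psi\|_n^2$, because a cell may contain a long stretch of very low density. We remove such stretches by clipping $\psi$.

Let $\delta=n^{-3/4}$ and $\varepsilon_n=n^{-1/10}$. Let $\Omega_n$ be the event that
$$G_n(B)\ge(1-\varepsilon_n)G(B)\qquad\text{for all intervals }B\text{ with }G(B)\ge\delta.$$
Then $P(\Omega_n)\to1$. To see this, transform to the uniform law and shrink each interval to one whose ends are multiples of $1/n$. Bernstein's inequality then bounds $P(\Omega_n^c)$ by $Cn^2\exp(-cn^{1/20})$.

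LEMMA 4. *Suppose that $\Omega_n$ holds, $\varepsilon_n\le1/3$ and $\min q_j\ge4\delta$. For every $\psi\in\mathscr L$:*

(i) $s_j^2q_j^3\le256\,I\,G_n^j\psi^2$ *for all $j$;*

(ii) $|G\psi'|\le\{I/(1-\varepsilon_n)\}^{1/2}\|\psi\|_n+2\delta\sum_j|s_j|$.

PROOF. (i) If $s_j\neq0$, then $\psi(x)=s_j(x-x_0)$ on $C_j$ for some $x_0$. Since $g\le\sqrt I$, the set $\{|x-x_0|<q_j/(8\sqrt I)\}$ has mass at most $q_j/4$. The rest of the open cell contains an interval of mass at least $3q_j/8$, and hence of empirical mass at least $q_j/4$. On that interval $\psi^2\ge s_j^2q_j^2/(64I)$.

(ii) For each knot $\xi$ choose $\xi^-<\xi<\xi^+$ with $G[\xi^-,\xi]=G[\xi,\xi^+]=\delta$. The intervals $[\xi^-,\xi^+]$ are disjoint. On each of them, clip $\psi$ to the smallest interval containing $0$, $\psi(\xi^-)$ and $\psi(\xi^+)$. Elsewhere leave $\psi$ unchanged. The result $\tilde\psi$ is Lipschitz and lies between $0$ and $\psi$. Its derivative is almost everywhere $\psi'$ or $0$, so
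$$|G\psi'-G\tilde\psi'|\le2\delta\sum_j|s_j|.$$

Fix $y>0$, and let $B$ be a component of $\{\psi>y\}$ with $G(B)<\delta$. It is bounded, since otherwise it would contain a whole cell. Thus $\psi=y$ at both ends of $B$, and $B$ must contain a knot $\xi$. Because $G(B)<\delta$, we have $B\subset(\xi^-,\xi^+)$. By linearity on each side of $\xi$, $\psi(\xi^\pm)\le y$. Therefore $\tilde\psi\le y$ on $B$.

It follows that $\{\tilde\psi>y\}$ is covered by the components of $\{\psi>y\}$ that have mass at least $\delta$. On $\Omega_n$ this gives
$$(1-\varepsilon_n)G\{\tilde\psi>y\}\le G_n\{\psi>y\}.$$
The same holds for $-\psi$. Integrating against $2y\,dy$ yields $(1-\varepsilon_n)G\tilde\psi^2\le\|\psi\|_n^2$. Finally, $|G\tilde\psi'|=|G(\phi\tilde\psi)|\le(I\,G\tilde\psi^2)^{1/2}$. □

By (i) and the Cauchy–Schwarz inequality, for any numbers $x_j$,
$$\sum_j|s_jx_j|\le16\sqrt I\,\|\psi\|_n\Big(\sum_jx_j^2/q_j^3\Big)^{1/2}.\tag{12}$$
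If $\min q_j\ge cn^{-1/3}$ for a fixed $c>0$, then $\delta^2\sum q_j^{-3}\le c^{-4}n^{-1/6}$. In that case (ii) and (12) give, on $\Omega_n$,
$$|G\psi'|\le(\sqrt I+o(1))\|\psi\|_n\qquad\text{uniformly in }\psi\in\mathscr L.\tag{13}$$

LEMMA 5. *There is a universal constant $C$ such that, for $0<q<1$,*
$$E\sup\sum_jd_j^2/q_j^3\le C/(nq^3),$$
*where the supremum is over all sets of knots with $\min q_j\ge q$.*

PROOF. We may take $G$ uniform on $[0,1]$. For an interval $D$, let $\omega(D)$ be the supremum of $|(G_n-G)(B)|$ over intervals $B\subset D$. Conditioning on the number of observations in $D$ and using the Dvoretzky–Kiefer–Wolfowitz inequality gives $E\omega(D)^2\le CG(D)/n$.

A cell with $2^{-l-1}<q_j\le2^{-l}$ lies in one of the $2^l$ intervals $D=[i2^{-l},(i+2)2^{-l}]\cap[0,1]$, $0\le i<2^l$, and then $|d_j|\le\omega(D)$. Each $D$ contains at most four such cells. So the expectation in the lemma is at most
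$$\sum_{l:\,2^{-l}\ge q}2^l\cdot4\cdot8^{l+1}\cdot C2^{1-l}/n\le C'/(nq^3).\qquad\square$$

PROOF OF THEOREM 3. With probability tending to one, each cell contains two distinct observations, so (A-3) holds. Also $\max|d_j|=O_P(n^{-1/2})$. Hence, for every fixed $c$, we have $\min q_j\ge cn^{-1/3}$ with probability tending to one. By Lemma 5 and Markov's inequality, letting $c\to\infty$, we get $\sum d_j^2/q_j^3\to_P0$.

Now $G_n\psi'=G\psi'+\sum s_jd_j$. So (2), (12) and (13) give $\hat I\le I+o_P(1)$. Lemmas 1 and 2 and Theorem 1(i) complete the proof. □

## 8. Equally spaced quantiles.

Let $k$ be a possible value of $\hat k$. Put $i_j=\lfloor jn/k\rfloor$ for $0\le j<k$, $i_k=n+1$ and $n_j=i_j-i_{j-1}$. Represent the uniform order statistics by $n+1$ independent standard exponential variables with sum $\Gamma$. Then, simultaneously for all $k$,
$$q_j=\Gamma_j/\Gamma,$$
where $\Gamma_j$ is the sum of the $j$th group of $n_j$ consecutive exponentials. Moreover $\hat q_j=n_j/n$ for $1<j<k$, and $\hat q_j=(n_j-\frac12)/n$ for $j=1,k$. Note that $\Gamma/n\to_P1$.

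LEMMA 6. *If $c_1n^{1/3}\le\hat k\le c_2n^{1/3}$ for positive constants $c_1,c_2$, then*
$$\hat I=I+\kappa\hat k^3/n+o_P(1),\qquad\max_ir_n^2(U_i)/n\to_P0.$$

PROOF. We first separate signal from noise. Write $k=\hat k$. All $o_P$ terms below are uniform in the cells and in $k$ over the stated range. We have $q_j=(1+o_P(1))/k$.

Define $\hat v\in\mathscr L$ by $G_n(\hat v\psi)=-\sum s_jd_j$ for all $\psi\in\mathscr L$, and put $\hat\pi=\hat\phi-\hat v$. By (1), $G_n(\hat\pi\psi)=-G\psi'$. So (13) gives $\|\hat\pi\|_n^2\le I+o_P(1)$. The proof of Lemma 1 applies to $\hat\pi$ and gives $G_n(\hat\pi\phi)\to_PI$. Therefore
$$\|\hat\phi-\phi-\hat v\|_n=\|\hat\pi-\phi\|_n\to_P0.$$
In view of Lemma 1, it is enough to prove
$$\|\hat v\|_n^2=\kappa k^3/n+o_P(1),\qquad\max_i\hat v^2(U_i)/n\to_P0.\tag{14}$$

For this we use
$$\Psi(\psi)=\sum_j\big(-2s_jd_j-G_n^j\psi^2\big)=\|\hat v\|_n^2-\|\hat v-\psi\|_n^2.\tag{15}$$
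We bound its maximum by cutting the line into blocks with free or pinned ends, as in the classical Dirichlet–Neumann bracketing of eigenvalues.

Put $z_j=(n_j-\Gamma_j)(k/n)^{1/2}$. For each $k$, these variables are independent and centered. Their variances tend to one and their eighth moments are bounded. Since $d_j=(n_j-\Gamma_j)/n+q_j(\Gamma-n)/n+O(1/n)$,
$$d_j=(nk)^{-1/2}(z_j+o_P(1)).\tag{16}$$

Fix an integer $b\ge2$ and $\varepsilon>0$. Choose a finite union $K\subset\mathscr O$ of compact intervals with $G(K)>1-\varepsilon$, and let $K^*$ be its image under the distribution function of $G$. Call the block $B$ of cells $C_{(l-1)b+1},\dots,C_{lb}$ *regular* if $[(l-1)b/k,lb/k]\subset K^*$. This property is not random given $k$. At most $\varepsilon k+O(1)$ cells lie outside the regular blocks.

For a regular block $B$, let $g_B$ be the value of $g$ at the $lb/k$ quantile. On $B$ we have $g=(1+o_P(1))g_B$, and the cells have length $(1+o_P(1))/(kg_B)$. Also $G_n-G$ is $O_P(n^{-1/2})=o_P(1/k)$ uniformly over intervals. So, if $y_0,\dots,y_b$ are the values of $\psi$ at the knots of $B$,
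$$\sum_{j\in B}G_n^j\psi^2=(1+o_P(1))Q(y)/k,\qquad Q(y)=\tfrac13\sum_{l=1}^b(y_{l-1}^2+y_{l-1}y_l+y_l^2),$$
uniformly in $y$. Define a quadratic form on $R^b$ by
$$A^+(z)=\max_{y\ne0}\Big(\sum_{l=1}^b(y_l-y_{l-1})z_l\Big)^2\Big/Q(y).$$
Define $A^-$ in the same way under the constraint $y_0=y_b=0$. Let $z_B=(z_j)_{j\in B}$. By (16), the maximal contribution of $B$ to (15) is
$$(k^2/n)\{g_B^2A^\pm(z_B)+o_P(1)(1+|z_B|^2)\},$$
with $A^+$ for free ends and $A^-$ for ends pinned at zero. By Lemma 4(i), a cell outside the regular blocks contributes at most $256Id_j^2/q_j^3\le C(k^2/n)(z_j^2+o_P(1))$.

Maximizing each piece separately bounds $\max\Psi$ from above. Joining the pinned maximizers, and taking zero elsewhere, gives a function $\psi^*\in\mathscr L$. Thus
$$\frac{k^2}n\sum_Bg_B^2A^-(z_B)-o_P(1)\le\Psi(\psi^*)\le\|\hat v\|_n^2\le\frac{k^2}n\Big\{\sum_Bg_B^2A^+(z_B)+C{\sum_j}'z_j^2\Big\}+o_P(1),\tag{17}$$
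where $B$ runs over the regular blocks and $\sum'$ over the remaining cells.

Each sum in (17) has $O(k)$ independent terms with bounded fourth moments. For fixed $\varepsilon'>0$, it deviates from its mean by more than $\varepsilon'k$ with probability $O(k^{-2})$. These probabilities add up to $o(1)$ over the range of $k$. So we may replace the sums by their means. These are
$$k\,\frac{\operatorname{tr}A^\pm}{b}\int_Kg^3+o(k)$$
for the block sums, and at most $\varepsilon k+o(k)$ for $\sum'z_j^2$.

The trace of $A^\pm$ is the sum of the eigenvalues of $\sum(y_l-y_{l-1})^2$ relative to $Q$. Direct substitution shows that the eigenvectors are $y_l=\cos(\pi\nu l/b)$, $0\le\nu\le b$, for free ends, and $y_l=\sin(\pi\nu l/b)$, $0<\nu<b$, for pinned ends. The eigenvalues are $6(1-\cos x)/(2+\cos x)$ at $x=\pi\nu/b$. Hence, as $b\to\infty$,
$$\frac{\operatorname{tr}A^\pm}b\to\frac1\pi\int_0^\pi\frac{6(1-\cos x)}{2+\cos x}\,dx=6(\sqrt3-1).$$
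Given $\gamma>0$, we can therefore choose $b$ and $\varepsilon$ so that both ends of (17) are within $\gamma$ of $\kappa k^3/n$ with probability tending to one. This proves the first part of (14).

With this choice, (15) also gives $\|\hat v-\psi^*\|_n^2\le2\gamma$. Since $\psi^*$ vanishes outside the regular blocks, $\sup\psi^{*2}\le Ck\|\psi^*\|_n^2=O_P(k)$. Thus $\max_i\hat v^2(U_i)/n\le4\gamma+o_P(1)$, which proves the second part. □

LEMMA 7. *There are constants $c,C>0$ such that, with probability tending to one,*
$$\hat I^{1/2}\ge c(k^3/n)^{1/2}-C\qquad\text{for all }k\text{ with }n^{1/3}\le k\le n.$$

PROOF. Fix a nondegenerate compact interval $K$ on which $g\ge g_0>0$. Consider the even $j$ for which $j/k$ lies in the middle third of the image of $K$ under the distribution function. With probability tending to one, $C_j\cup C_{j+1}\subset K$ for all these $j$ and $k$.

Let $B_j$ be the linear B-spline with value one at $\xi_j$. For even $j$ these functions have nonoverlapping supports, and $\|B_j\|_n^2\le(n_j+n_{j+1})/n\le4/k$. Let $\bar g_j$ be the mean of $g$ over $C_j$, and put $a_j=n_j/\Gamma_j$. Then
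$$G_nB_j'=(\Gamma/n)(a_j\bar g_j-a_{j+1}\bar g_{j+1}).$$

Call $j$ *active* if $a_j,a_{j+1}\in[\frac12,2]$ and $|a_j-a_{j+1}|\ge(k/n)^{1/2}$. These events are independent for distinct even $j$, and their probabilities are bounded away from zero. For large $n/k$ this follows from the central limit theorem. For bounded $n/k$ it follows from the positivity of the gamma densities. By Hoeffding's inequality and a union bound, with probability tending to one there are at least $c'k$ active indices for every $k\ge n^{1/3}$.

For an active $j$ we have $q_j+q_{j+1}\le8n/(k\Gamma)$, and
$$(\bar g_j-\bar g_{j+1})^2\le\Big(\int_{C_j\cup C_{j+1}}|g'|\Big)^2\le(q_j+q_{j+1})\int_{C_j\cup C_{j+1}}\phi^2\,dG.$$
So these squares add up to at most $8nI/(k\Gamma)$. By (1), Bessel's inequality and the triangle inequality,
$$\hat I^{1/2}\ge\Big(\sum_{j\text{ active}}\frac{(G_nB_j')^2}{\|B_j\|_n^2}\Big)^{1/2}\ge\frac{\Gamma\sqrt k}{2n}\Big\{g_0\Big(\frac{c'k^2}n\Big)^{1/2}-2\Big(\frac{8nI}{k\Gamma}\Big)^{1/2}\Big\}.\qquad\square$$

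PROOF OF THEOREM 4. We claim that (8) holds and that $\max_ir_n^2(U_i)/n\to_P0$. There are three cases.

1. If $\hat k^3/n\to_P0$, then $\lambda_n\to_P1$ by Theorem 3, and $\|r_n\|_n\to_P0$ by (10).
2. If $\hat k^3/n\to_P\infty$, then $\lambda_n\to_P0$ by Lemma 7, and again $\|r_n\|_n\to_P0$.
3. If $c^{-1}\le\hat k/n^{1/3}\le c$ for a fixed $c$, the claim follows from Lemma 6.

For a general $\hat k$, apply the third case to $\hat k$ truncated to that range. The claim holds for each fixed $c$, and hence for some $c_n\to\infty$. The first two cases cover the events on which the truncation changes $\hat k$. Lemma 2(i) then transfers (8) to the residuals.

The second part of the claim is Lindeberg's condition for $L_n(r_n)$ given $U$. Hence $N$ is conditionally normal with covariance $\lambda(1-\lambda)V$. The criterion for adaptiveness follows from (8) and Theorem 2.

Finally, $\hat k=\lceil(cn)^{1/3}\rceil$ gives $\lambda=I/(I+\kappa c)$, which takes every value in $(0,1)$ as $c$ varies, and $\hat k=n$ gives $\lambda=0$. These values include the maximizers found in the proof of Theorem 2, so equality in (6) is attained. □
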